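# The Price of Computational Efficiency in Control of Unknown Linear Quadratic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial-time algorithms for learning a linear quadratic regulator match the $\sqrt t$ regret of nonconvex optimism in the face of uncertainty (OFU), so efficiency appears to be free. We show that it is not. The learner receives the usual inputs: a Euclidean ball containing the unknown system matrices and an a priori bound on the optimal cost. We construct such inputs, with all parameters polynomial in the state dimension $n$, for which the optimistic gain keeps the state polynomially bounded on every consistent plant. Unless NP = RP, no polynomial-time algorithm does so. Under the randomized exponential time hypothesis, every polynomial-time algorithm suffers state norm and regret $\exp(n^{\Omega(1)})$. The lower bound holds even if the plant is known to be open-loop stable. The separation persists when the ball is a least-squares confidence set and the efficient algorithm receives $n^3$ times more data. As a by-product, the optimistic planning step is NP-hard to approximate within any polynomial factor, even if the ball may be inflated by the same factor.

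## 1 Introduction

Consider the fully observed linear system
$$x_{t+1}=A_*x_t+B_*u_t+\omega_{t+1},\tag{1}$$
with unknown $A_*\in\mathbb R^{n\times n}$ and $B_*\in\mathbb R^{n\times m}$, Gaussian noise, and stage cost
$$c_t=x_t^\top Qx_t+u_t^\top Ru_t .$$
A controller that knows the plant attains the optimal average cost $J_*$ by solving the Discrete Algebraic Riccati Equation (DARE). A learning algorithm $\mathcal A$ is judged by the size of its state trajectory and by its regret
$$R_{\mathcal A}(t)=\sum_{k=1}^t(c_k-J_*).$$
This paper asks whether an algorithm loses anything, by either measure, when it must run in polynomial time.

### 1.1 Contributions and Informal Statements of Results

The OFU algorithm of Abbasi-Yadkori and Szepesvári (2011) finds the plant of least optimal cost in a confidence set and applies its gain. This step is nonconvex. Cohen et al. (2019) and Abeille and Lazaric (2020) replaced it by convex relaxations, which require an accurate initial estimate and an a priori bound on $J_*$.

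Abbaszadeh Chekan and Langbort (2024) made the convex approach any-time, removed the a priori bound, and argued that a bound on the state norm should be part of the guarantee. Their algorithm first runs a warm-up under a stabilizing gain $K_0$, until the ball of possible plants is very small. The cost of this phase grows with the transient amplification of $K_0$.

This leaves open what an efficient algorithm can do with a ball that is not yet so small. Exact optimism can be applied to any ball. When it keeps the state small, one might expect a better relaxation, or some other efficient method, to do the same. We prove that this expectation is false.

#### 1.1.1 Contributions

(i) We prove a superpolynomial gap between exact optimism and all polynomial-time algorithms, in both state norm and regret. To our knowledge, this is the first computational lower bound on either quantity for the standard unstructured LQ problem. (ii) We show that the gap also arises when the optimistic learner has only sampled transitions. (iii) We prove that the optimistic step is hard to approximate.

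#### 1.1.2 Informal statements of the main results

**(1) Efficiency can be exponentially expensive.** There are balls and cost bounds for which one optimistic step gives, on every consistent plant and at every time,
$$\|x_t\|\le \mathrm{poly}(n)\max_{s\le t}\|\omega_s\|.$$
Learning from this gain gives expected regret $\mathrm{poly}(n)\sqrt t\log (et)$. On the same inputs, no efficient algorithm has a polynomial bound on the state or the regret unless NP = RP. Under the randomized exponential time hypothesis, both reach $\exp(n^{1/60})$ (Theorems 1 and 3).

**(2) The gap arises from data.** Given a polynomial number of sampled transitions, optimism over the least-squares ball keeps the state polynomially bounded. Efficient algorithms fail even with $n^3$ times as many transitions, a bound on $J_*$, and the knowledge that $K_0=0$ is stabilizing (Theorem 6).

**(3) Optimistic planning is inapproximable.** It is NP-hard to distinguish a ball that contains a cheap plant from one whose polynomial inflation contains only polynomially more expensive plants (Theorem 5).

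Statement (3) rules out one method. Statement (1) rules out all efficient methods, including nonlinear, randomized and model-free ones.

### 1.2 Related Works

Besides convex optimism (see also Bartos et al., 2026), certainty equivalence attains $\sqrt t$ regret efficiently (Mania et al., 2019; Simchowitz and Foster, 2020; Jedra and Proutiere, 2022). These guarantees depend on the quality of an initial gain or model.

Known regret lower bounds are information-theoretic (Simchowitz and Foster, 2020; Ziemann and Sandberg, 2022; Tsiamis et al., 2022). The closest to ours is that of Chen and Hazan (2021), who show that a random Gaussian plant forces an exponential transient on every algorithm. Lemma D.2 adapts their argument. In our instances the information needed to avoid the transient is available at time one, and only computation is missing.

Blondel and Tsitsiklis (1997) proved that simultaneous and bounded static output feedback stabilization are NP-hard. The unconstrained problem was recently shown to be NP-hard by Löfberg (2026), Ahmadi et al. (2026), Barkai and Shames (2026) and Liu (2026). Encoding constraints as the stability of small systems, and merging those systems by frequency separation, are techniques of this literature. Those results concern restricted controllers for known plants. Our controller is unrestricted, and control of the known plant is easy.

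Kane et al. (2022) obtained a computational–statistical gap for reinforcement learning with linear value functions, using unique satisfiability. Hiding a learning target behind hard-core bits is a known device in supervised learning (Shalev-Shwartz et al., 2012). The difficulty here is to realize such a device with a linear system, a round ball and a cost bound, against a learner that can probe the plant.

Section 2 states the problem. Section 3 gives the construction and the guarantees for optimism. Section 4 contains the lower bounds, Section 5 treats warm-up data, and Section 6 concludes. All proofs are in the appendices.

## 2 Problem Statement and Preliminaries

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The $e_i$ are coordinate vectors, $\mathrm i$ is the imaginary unit, and $\mathbb O=\{z\in\mathbb C:|z|\ge1\}$. The size of a 3-CNF formula is its number of variables plus its number of clauses.

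### 2.1 Problem Statement

**Assumption 1.** In (1), $x_1=0$ and the $\omega_t$ are independent $\mathcal N(0,I_n)$. The matrix $Q\succ0$ is known, and $R=I_m$.

For a stabilizable plant $\Theta=(A,B)^\top$, let $P(\Theta)$ solve the DARE. Let $K(\Theta)$ be the optimal gain and $J(\Theta)=\operatorname{Tr}P(\Theta)$ the optimal average cost. For other plants put $J(\Theta)=\infty$.

**Definition 1 (prior).** A prior is a rational tuple $(\Theta_0,\epsilon,\nu,Q)$. Its ball and its set of consistent plants are
$$\mathcal C=\{\Theta:\|\Theta-\Theta_0\|_F\le\epsilon\},\qquad \mathcal S=\{\Theta\in\mathcal C:J(\Theta)\le\nu\}.$$

**Definition 2 (optimistic gain).** A gain is optimistic for a ball $\mathcal C$ if it equals $K(\tilde\Theta)$ for some $\tilde\Theta\in\mathcal C$ with $J(\tilde\Theta)\le\inf_{\mathcal C}J+1$.

**Definition 3 (strong stability; see Cohen et al., 2019).** A gain $K$ is $(\kappa,\gamma)$-strongly stabilizing if $\|K\|\le\kappa$ and $A+BK=HLH^{-1}$, with $\|L\|\le1-\gamma$ and $\|H\|\|H^{-1}\|\le\kappa$.

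**Definition 4 (efficient algorithm).** An efficient algorithm is a randomized Turing machine that receives a prior in binary and may read binary digits of its observations. It outputs $u_t$ in time polynomial in $t$ and the length of the prior.

### 2.2 Preliminaries

The randomized exponential time hypothesis (rETH) implies that 3-SAT on $N_0$ variables has no bounded-error algorithm with running time $2^{o(N_0)}$. We use three published results.

**Isolation** (Valiant and Vazirani, 1986). A randomized polynomial-time map sends a 3-CNF formula on $N_0$ variables to one of size between $N_0$ and $O(N_0^3)$. Unsatisfiable formulas stay unsatisfiable. A satisfiable formula becomes uniquely satisfiable with probability $\Omega(1/N_0)$.

**Large Fourier coefficients** (Goldreich and Levin, 1989; see O'Donnell, 2014, Section 3.5). For $\mathsf D:\mathbb F_2^L\to\{0,1\}$, put $\hat{\mathsf D}(\mathsf y)=\mathbb E_{\mathsf x}[\mathsf D(\mathsf x)(-1)^{\mathsf x\cdot\mathsf y}]$. Given query access to $\mathsf D$, one can produce in time $\mathrm{poly}(L,1/\tau)$ a list that, with probability at least $1/2$, contains every $\mathsf y$ with $|\hat{\mathsf D}(\mathsf y)|\ge\tau$.

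**Learning from a good gain** (Jedra and Proutiere, 2022, Theorem 1). Let $Q\succ I$ and $R=I$. Given a stabilizing $K_0$, an any-time certainty-equivalence algorithm has expected regret at most $C_1\sqrt t\log t+C_2$ for all $t\geq1$. The constants are polynomially bounded in $n$, $m$, $\|\Theta_*\|$, $\|K_0\|$, $\|P(\Theta_*)\|$ and $\sum_{j\ge0}\|(A_*+B_*K_0)^j\|$.

## 3 The Hard Priors and Their Optimistic Gain

The plant has three features.

- A diagonal scaling makes the round ball act almost entirely on one block $X$ of the dynamics.
- A bank of slow oscillators is stable only if $X$ encodes a satisfying assignment of a formula. The input can barely reach these oscillators, so a plant of low cost must encode such an assignment.
- A sub-block $G$ of $X$, whose leading digits are fixed by the assignment, lies on a fast path with high gain. A controller that knows $G$ can cancel this path. A controller that must learn $G$ from the trajectory is too late.

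### 3.1 Construction

The construction takes an integer $r\ge3$, a power of two $Y$, and a 3-CNF formula $\psi$ whose variables take the values $\pm1$. Put $m=2r^2$, $h=11$, $D=hr$, $b=11\log_2Y$, and
$$
\begin{gathered}
a=Y^3,\qquad \beta=Y^{-1},\qquad \delta=Y^{-11},\qquad \Omega=Y^{35},\\
\eta=Y^{-100},\qquad \rho=Y^{620},\qquad \nu=Y^{622},\qquad M=Y^{700}.
\end{gathered}\tag{2}
$$
We require $Y\ge n^3$, where $n$ is the dimension of the state defined below. This dimension depends on $Y$ only through $b$, and it always exceeds $10^5$.

**The uncertain block.** Designate $m^2b$ distinct variables $v(i,l,j)$ of $\psi$ as digits. An assignment $\sigma$ defines the $m\times m$ matrix
$$G(\sigma)_{il}=\sum_{j=1}^b2^{-j}\sigma_{v(i,l,j)}.$$
Every number in $[-1,1]$ is within $\delta=2^{-b}$ of such a sum.

Index $\mathbb R^d$ by $1,\dots,m$, followed by two indices $v,v'$ for each variable $v$. Let $\Pi=(I_m\ \ 0)$, and let $\mathbf 1_B$ be the indicator vector of the last $d-m$ indices. Put
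$$X(\sigma,G)=\operatorname{diag}(G,\sigma_1I_2,\sigma_2I_2,\dots).$$
Call this matrix *valid* if $\sigma$ satisfies $\psi$ and all entries of $G-G(\sigma)$ lie in $[-\delta,\delta]$. A valid matrix has $\|X\|_F\le d$.

**The tests.** A test is a $1\times1$ or $2\times2$ matrix $T_j(X)=F_j+C_jXE_j$ depending on $X\in\mathbb R^{d\times d}$. To an inequality $\mathbf c^\top X\mathbf e\le\alpha$ we attach the scalar test $\mathbf c^\top X\mathbf e-\alpha-\delta$. We do this for each of the following inequalities.

- (T1) $\pm X_{il}\le0$, for every off-diagonal entry outside the leading $m\times m$ block.
- (T2) $\pm X_{ii}\le1$, for $i>m$.
- (T3) $-(\varepsilon_1e_{v_1}+\varepsilon_2e_{v_2}+\varepsilon_3e_{v_3})^\top X\mathbf 1_B\le1$, for every clause with variables $v_i$ and signs $\varepsilon_i$.
- (T4) $\pm\big(e_i-\sum_j2^{-j}e_{v(i,l,j)}\big)^\top X(e_l+\mathbf 1_B)\le\delta$, for $i,l\le m$.

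For each variable $v$ we add the test
$$
\begin{pmatrix}1-\delta&0\\0&-1-\delta\end{pmatrix}+\begin{pmatrix}e_{v'}^\top\\-e_v^\top\end{pmatrix}X\,(e_v\ \ e_{v'}).\tag{T5}
$$
Number the tests $j=1,2,\dots$ and give test $j$ the frequency $j\Omega$. That is, define
$$F=\bigoplus_j\begin{pmatrix}F_j&j\Omega I\\-j\Omega I&F_j\end{pmatrix}.$$
Let $C$ have block rows $C_1,C_1,C_2,C_2,\dots$, and let $E$ have block columns $E_1,E_1,E_2,E_2,\dots$.

**The plant in normalized coordinates.** The state is
$$\bar x=(q,\ s,\ f^1,\dots,f^h,\ p,\ g^1,\dots,g^D,\ \xi),$$
where $q,p,g^i\in\mathbb R^d$ and $s,f^i\in\mathbb R^m$. Write $y=f^0=\Pi q+s$ and $g^0=\eta E\xi$. The pair $(\bar A(X),\bar B)$ is given by
$$
\begin{aligned}
q^+&=Xp, & s^+&=u,\\
(f^i)^+&=f^{i-1}, & p^+&=a\,\Pi^\top\sum_{i=0}^h(-1)^i\binom hi f^i+g^D,\\
(g^i)^+&=(1-\beta)g^i+\beta g^{i-1},\quad & \xi^+&=(I+\eta F)\xi+Cq .
\end{aligned}\tag{3}
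$$
The stage cost is $\|\bar x\|^2+\|u\|^2+\rho\|y\|^2$.

The binomial filter has a zero of order $h$ at $z=1$, which shields the oscillators $\xi$ from the input. The low-pass cascade $g$ delays their output and keeps it out of the fast path.

**The prior.** The actual state is $x=\Lambda\bar x$. The diagonal matrix $\Lambda$ equals $1$ on $q$, $M^2$ on $p$, and $M$ elsewhere. This determines $Q$, and the noise in normalized coordinates is $\Lambda^{-1}\omega_t$. Put
$$\Theta(X)=(\Lambda\bar A(X)\Lambda^{-1},\ \Lambda\bar B)^\top,\qquad \Theta_0=\Theta(0),\qquad \epsilon=Y^2/M^2,$$
and take $\nu$ from (2). Then $\|\Theta(X)-\Theta_0\|_F=\|X\|_F/M^2$.

Passing to normalized coordinates multiplies the $(q,p)$ block of a perturbation by $M^2$, and every other entry by at most $M$. So every $\Theta\in\mathcal C$ has the normalized form
$$(\bar A(X),\bar B)+\Delta,\qquad \|X\|\le Y^2,\qquad\|\Delta\|\le Y^{-698}.\tag{4}$$
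We call $X$ the block of $\Theta$.

**Definition 5 (the hard family).** The family $\mathfrak F$ consists of the priors above for which $n^3\le Y\le n^{14}$, the formula $\psi$ is satisfiable, and all satisfying assignments give the same matrix $G(\sigma)$. For such a prior, $\mathcal H$ is the set of plants $\Theta(X)$ with $X=X(\sigma,G)$ valid and $G^r=0$.

Every number in a prior of $\mathfrak F$ has $O(\log n)$ bits. In particular, $\|\Theta_0\|$, $\|Q\|$, $1/\epsilon$ and $\nu$ are polynomial in $n$, and so is $\|Q^{-1}\|\le M^4$.

### 3.2 Stability Analysis of the Optimistic Gain

**Theorem 1.** There is an absolute constant $c$ such that the following holds for every prior in $\mathfrak F$.

(a) $\mathcal H\subseteq\mathcal S$, and every plant in $\mathcal H$ is open-loop stable.

(b) Every optimistic gain for $\mathcal C$ is $(n^c,n^{-c})$-strongly stabilizing for every plant in $\mathcal S$.

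Part (b) covers all consistent plants, including those with $\Delta\ne0$. The optimistic step does not use $\nu$ and is not tailored to the construction.

### 3.3 Regret Bound Analysis of the Optimistic Gain

**Corollary 2.** There is an absolute constant $c'$ such that, for every prior in $\mathfrak F$ and every $\Theta_*\in\mathcal S$, an optimistic gain gives
$$\|x_t\|\le n^{c'}\max_{s\le t}\|\omega_s\|\qquad\text{for all }t.$$
Using this gain as $K_0$ in the algorithm of Jedra and Proutiere gives expected regret at most $n^{c'}\sqrt t\log(et)$ for all $t$.

## 4 Lower Bounds for Efficient Algorithms

### 4.1 State Norm and Regret

**Theorem 3 (main theorem).** Let $\mathcal A$ be an efficient algorithm.

(a) Suppose NP ≠ RP, and let $k$ be any positive integer. There are priors in $\mathfrak F$ of arbitrarily large dimension, and plants $\Theta_*\in\mathcal H$, on which
$$\mathbb P\Big(\max_{t\le n}\|x_t\|>n^k\Big)\ge\frac9{10}.$$

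(b) Under rETH, the same holds with $\exp(n^{1/60})$ in place of $n^k$.

The plants in $\mathcal H$ are stable, so the algorithm may also be told that $K_0=0$ is stabilizing.

**Corollary 4.** If NP ≠ RP, no efficient algorithm has expected regret bounded by a polynomial in $n$ and $t$ on $\mathfrak F$. Under rETH, on the instances of Theorem 3(b) with $n$ large,
$$R_{\mathcal A}(t)\ge\exp(n^{1/60})\qquad\text{for all }n\le t\le\exp(n^{1/60}),$$
both in expectation and with probability at least $9/10$.

The proof encrypts the digits of a Gaussian matrix $G$ with a random linear hash of a satisfying assignment. An algorithm that keeps the state small distinguishes this hash from a uniform string, and the assignment can be recovered from such a distinguisher. The reduction can simulate the plant without knowing the assignment, because the state grows before the oscillators reveal it.

**Remark.** The hypothesis in Theorem 3(a) is necessary. The tests can be read from $\Theta_0$, so if NP = RP a valid matrix can be found efficiently. By the proof of Theorem 1, its canceling gain works on all of $\mathcal S$.

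### 4.2 The Optimistic Step

**Theorem 5.** Fix $k\ge3$. Given a prior whose numbers have $O(\log n)$ bits, it is NP-hard to distinguish between the following cases.

- Some plant within distance $\epsilon/n^k$ of $\Theta_0$ has $J(\Theta)\le\nu/n^k$.
- Every plant within distance $\epsilon$ of $\Theta_0$ has $J(\Theta)>\nu$.

## 5 Warm-up Data

A ball is usually obtained from data. Suppose that, before control starts, the learner observes independent transitions
$$(\zeta_i,\ \Theta_*^\top\zeta_i+\omega_i'),\qquad \zeta_i\sim\mathcal N(0,I_{n+m}),\quad \omega_i'\sim\mathcal N(0,I_n).$$
For a prior in $\mathfrak F$, put $t_w=M^4/Y^3$, which is polynomial in $n$.

**Theorem 6.**

(a) Let $\Theta_*\in\mathcal H$, and let $\hat\Theta$ be the least-squares estimate from $t_w$ transitions. With probability at least $0.99$, the ball of radius $20n/\sqrt{t_w}$ around $\hat\Theta$ contains $\Theta_*$, and every optimistic gain for it is $(n^c,n^{-c})$-strongly stabilizing for $\Theta_*$.

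(b) Theorem 3 and Corollary 4 remain true if $\mathcal A$ receives $Yt_w\ge n^3t_w$ transitions in addition to the prior.

The optimistic learner in (a) uses only its data and the cost matrices. Thus the separation does not depend on an adversarially supplied center $\Theta_0$.

## 6 Discussion and Conclusion

Efficient algorithms and exact optimism have the same asymptotic regret rate, but their transients can differ by a factor exponential in a power of $n$. An a priori bound on $J_*$ can be dropped without changing the rate. Yet together with a coarse ball it can determine a safe controller that no efficient algorithm can match.

The result has three limitations. First, the gain $K_0=0$ has a superpolynomial transient on the hard instances. This is unavoidable, since a polynomially strongly stabilizing $K_0$ gives polynomial regret efficiently. Second, the upper bound concerns an optimistic gain computed once, and we make no claim about repeated optimistic replanning. Third, the instances are worst-case, and the exponents in (2) are large and unoptimized.

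It remains open whether a similar gap exists with $Q=I$ and bounded $\|\Theta_*\|$, or with a single input.

---

## Appendix A. Helpful Lemmas

**Lemma A.1.** Suppose $\|(zI-L)^{-1}\|\le\varkappa$ on $\mathbb O$. Then $P_L=\sum_{t\ge0}(L^t)^\top L^t$ satisfies
$$I\preceq P_L\preceq\varkappa^2I,\qquad \|P_L^{1/2}LP_L^{-1/2}\|\le1-\frac1{2\varkappa^2}.$$

*Proof.* The matrix $L$ is stable, and Parseval's identity gives $\sum_t\|L^tx\|^2\le\varkappa^2\|x\|^2$. Hence $L^\top P_LL=P_L-I\preceq(1-\varkappa^{-2})P_L$. ∎

The next lemma is a quantitative form of the Popov–Belevitch–Hautus test.

**Lemma A.2.** Let $P$ solve the DARE for a stabilizable pair $(A,B)$ with identity cost matrices. Let $z\in\mathbb O$, and let $v$ be a complex row vector with $\|v(A-zI,\ B)\|\le\tau$. Then $|vx|^2\le2\tau\|v\|\,x^\top Px$ for all real $x$.

*Proof.* Follow the optimal noiseless trajectory from $x$. We have $|vx_{t+1}|\ge|vx_t|-\tau\|(x_t,u_t)\|$, so
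$$|vx_t|^2-|vx_{t+1}|^2\le2\tau|vx_t|\,\|(x_t,u_t)\|\le2\tau\|v\|\,\|(x_t,u_t)\|^2 .$$
Sum over $t$ and use $x_t\to0$. ∎

## Appendix B. Analysis of the Tests

The lemmas of Appendices B and C hold for every formula $\psi$, provided $Y\ge n^3$.

### B.1 Decoding

Say that $X$ *passes* if every eigenvalue of every $T_j(X)$ has real part at most $\delta$.

**Lemma B.1.**

(a) If $X$ is valid, every eigenvalue of every $T_j(X)$ has real part at most $-\delta$.

(b) If $X$ passes, then $\|X-X(\sigma,G(\sigma))\|\le Y^{-10}$ for some assignment $\sigma$ satisfying $\psi$.

*Proof.* At $X(\sigma,G)$, the left side of (T3) is at most $1$ for a satisfied clause and equals $3$ otherwise. The left side of (T4) is $\pm(G-G(\sigma))_{il}$. The test (T5) equals
$$\begin{pmatrix}1&\sigma_v\\-\sigma_v&-1\end{pmatrix}-\delta I,$$
and the first matrix is nilpotent. This proves (a).

If $X$ passes, it satisfies (T1)–(T4) up to $2\delta$. For (T5), the real matrix $T_j(X)-\delta I$ has both eigenvalues in the closed left half-plane. Its determinant is therefore nonnegative, which gives
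$$X_{vv}X_{v'v'}\ge(1-2\delta+X_{v'v})(1+2\delta+X_{vv'})\ge1-4\delta .$$
Both diagonal entries have modulus at most $1+2\delta$. So they lie within $6\delta$ of a common sign $\sigma_v$.

Let $G'$ be the leading block of $X$. Then $X$ and $X(\sigma,G')$ differ by at most $6\delta$ in each entry. In (T3) and (T4) we have $\|\mathbf c\|_1\le3$ and $\|\mathbf e\|_1\le d$, so $X(\sigma,G')$ satisfies these inequalities up to $20d\delta<2$. Hence $\sigma$ satisfies $\psi$, and the entries of $G'-G(\sigma)$ have modulus at most $21d\delta$. Finally, $21d^2\delta\le Y^{-10}$. ∎

### B.2 Eliminating the Fast States

Assume from now on that $\|X\|\le Y^2$ and $z\in\mathbb O$. We have $\|F_j\|\le2$ and $\|E_j\|\le\sqrt d$. The singular values of $C_j$ lie in $[1,3]$; in (T3), $\mathbf c$ is an integer vector with odd coordinate sum. Therefore
$$\|C\|,\|E\|\le n,\qquad 2+\|C\|\|X\|\|E\|\le Y^3,\qquad\|F\|+\|CXE\|\le Y^{36}.\tag{5}$$

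Define the *canceling gain* by $K_X\bar x=-\Pi Xp$. By (3),
$$y^+=u-K_X\bar x.\tag{6}$$
Separate $\xi$ from the other states and write
$$L_X=\bar A(X)+\bar BK_X=\begin{pmatrix}L^{\rm f}&\eta\hat E\\ \hat C&I+\eta F\end{pmatrix}.$$
Here $\hat C$ reads $Cq$, and $\hat E$ feeds $\beta E\xi$ into $g^1$.

The inverse $\Phi(z)=(zI-L^{\rm f})^{-1}$ exists and has norm at most $Y^7$. To see this, solve the corresponding equations with a unit right side, in the order $y,f,g,p,q,s$. Since $|z-1+\beta|\ge\beta$, we obtain
$$\|y\|\le2,\quad\|f^i\|\le h+2,\quad\|g^i\|\le D/\beta,\quad\|p\|\le Y^4,\quad\|q\|,\|s\|\le Y^6+1 .$$

Put
$$\chi(z)=az^{-2}(1-z^{-1})^h,\qquad\theta(z)=z^{-2}\Big(\frac{\beta}{z-1+\beta}\Big)^D,\qquad V(z)=(\hat C\Phi(z),\ I).$$
Then $|\theta|\le1$ and $\|V\|\le Y^8$. The same elimination gives $\hat C\Phi\hat E=\theta\,CXE$ and
$$V\bar B=z^{-1}\chi\,CX\Pi^\top,\qquad V_q=z^{-1}C+V\bar B\,\Pi,\qquad\|V\bar B\|\le Y^6|1-z^{-1}|^h,\tag{7}$$
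where $V_q$ denotes the columns of $V$ belonging to $q$.

The Schur complement of the fast block is
$$S_X(z)=(z-1)I-\eta F-\eta\,\theta(z)\,CXE .$$
It satisfies
$$V(zI-L_X)=(0,\ S_X),\qquad (zI-L_X)^{-1}=\begin{pmatrix}\Phi&0\\0&0\end{pmatrix}+\begin{pmatrix}\eta\Phi\hat E\\ I\end{pmatrix}S_X^{-1}V,\tag{8}$$
the second identity whenever $S_X$ is invertible. The factor to the left of $S_X^{-1}$ has norm at most $2$.

### B.3 Frequency Separation

Call $z\in\mathbb O$ *near* if $|z-1|\le Y^{-60}$, and *far* otherwise.

**Lemma B.2.**

(a) If $z$ is far, then $\|S_X(z)^{-1}\|\le2/|z-1|$.

(b) If $X$ is valid, then $\|S_X^{-1}\|\le Y^{127}$ on $\mathbb O$.

(c) If $S_X$ is invertible on $\mathbb O$, then $X$ passes.

(d) If $w$ is a unit row vector and $\|wS_X(z)\|\le\eta$, then $z$ is near and $\|wC\|\ge1/2$.

*Proof.* By (5), $\|S_X-(z-1)I\|\le Y^{-64}$. This proves (a) and the first claim of (d).

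The unit eigenvectors of $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ can be chosen to have inner product $1$ with $(1,1)^\top$. After the corresponding unitary change of basis, the blocks are indexed by $j=\pm1,\pm2,\dots$. The matrix $F$ becomes $\bigoplus_j(\mathrm ij\Omega I+F_{|j|})$, while $C$ and $E$ have blocks $C_{|j|}$ and $E_{|j|}$.

Let $z=1+\eta\lambda$ be near. Then $|\lambda|\le Y^{40}$ and
$$|\theta-1|\le(2+D/\beta)|z-1|\le Y^{-58}.$$
Choose $j$ so that $\mathrm ij\Omega$ is closest to $\lambda$, and put $\mu=\lambda-\mathrm ij\Omega$. Partition $U=S_X/\eta$ into block $j$ and the rest. The other frequencies are at distance at least $\Omega/2$ from $\lambda$, so (5) gives
$$\|U_{22}^{-1}\|\le4/\Omega,\qquad\|U_{12}\|,\|U_{21}\|\le Y^3 .$$
The Schur complement of $U_{22}$ is therefore
$$Z=\mu I-T_{|j|}(X)-\mathcal E(\lambda),\qquad\|\mathcal E\|\le4Y^6/\Omega+Y^{-55}\le5Y^{-29}.$$
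Moreover, $\|U^{-1}\|\le1+4\|Z^{-1}\|$.

If $\mu$ is at distance at least $\delta/4$ from the spectrum of $T_{|j|}(X)$, then
$$\sigma_{\min}\big(\mu I-T_{|j|}(X)\big)\ge\frac{\delta^2}{48Y^3}\ge2Y^{-26}.\tag{9}$$
This is immediate for scalar tests and for $|\mu|\ge2Y^3$. In the remaining case, divide the modulus of the determinant by the norm.

(b) The condition $|z|\ge1$ gives $\operatorname{Re}\mu\ge-\eta|\lambda|^2/2\ge-\delta/2$. By Lemma B.1(a), inequality (9) applies. So $\|Z^{-1}\|\le Y^{26}$ and $\|S_X^{-1}\|\le Y^{127}$ for near $z$. Part (a) covers far $z$.

(c) Suppose some $T_j(X)$ has an eigenvalue $\mu_0$ with $\operatorname{Re}\mu_0>\delta$. There is at most one other eigenvalue. So one of the circles around $\mu_0$ of radius $\delta/4$ or $3\delta/4$ stays at distance at least $\delta/4$ from the spectrum.

For $\mu$ in the enclosed disc, $z$ is near, $|z|>1$, and $\mathcal E$ is holomorphic. By (9), $\det(\mu I-T_j(X)-\alpha\mathcal E)$ has no zero on the circle for $0\le\alpha\le1$. The argument principle then gives a zero of $\det Z$ in the disc. At that point $S_X$ is singular.

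(d) Write $w=(w_1,w_2)$ in the same partition. From $\|wU\|\le1$ we get $\|w_2\|\le4(1+Y^3)/\Omega$. Hence $\|wC\|\ge\|w_1\|-n\|w_2\|\ge1/2$. ∎

## Appendix C. Stability Analysis of the Optimistic Gain

Gains in this appendix act on normalized coordinates. Let $J^\circ(\Theta)\le J(\Theta)$ be the optimal cost when the term $\rho\|y\|^2$ is dropped.

**Lemma C.1 (cheap plants pass).** Let $\Theta\in\mathcal C$ have block $X$. Suppose $J^\circ(\Theta)\le\nu'$, where $Y^{100}\le\nu'\le\nu$. Then $\|S_X^{-1}\|\le Y^9\nu'$ on $\mathbb O$, and $X$ passes.

*Proof.* Put $\tau=1/(Y^9\nu')$, so that $Y^{-631}\le\tau\le\eta$. Suppose $\|wS_X(z)\|<\tau$ for some unit row vector $w$ and some $z\in\mathbb O$. Let $v=wV(z)$. By Lemma B.2(d) and (7),
$$\|v\|\le Y^8,\qquad\|v\bar B\|\le Y^{-654},\qquad\|v_q\|\ge1/3 .$$
By (8), $v(\bar A(X)-zI)=-(0,wS_X)-v\bar BK_X$. The normalized plant $(A,B)$ in (4) therefore satisfies
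$$\|v(A-zI,\ B)\|\le\tau+(1+Y^2)Y^{-654}+Y^{-690}\le2\tau .$$

Let $P^\circ$ be its DARE solution for identity cost matrices. Then
$$\operatorname{Tr}P^\circ_{qq}\le\operatorname{Tr}(P^\circ\Lambda^{-2})=J^\circ(\Theta).$$
Apply Lemma A.2 to the coordinate vectors of $q$ and sum. This gives $1/9\le4\tau Y^8\nu'=4/Y$, a contradiction. The last claim follows from Lemma B.2(c). ∎

In the next lemma, the permitted error in the gain does not depend on the stability margin of the oscillators.

**Lemma C.2 (robust cancellation).** Let $\Theta\in\mathcal C$ have block $X$. Suppose $\|S_X^{-1}\|\le\Gamma$ on $\mathbb O$, where $1\le\Gamma\le Y^{631}$. Then
$$|1-z^{-1}|^h\,\|S_X(z)^{-1}\|\le2^h\quad\text{on }\mathbb O.\tag{10}$$
If $\|K-K_X\|\le Y^{-8}$, the normalized closed-loop matrix $L$ of $\Theta$ under $K$ satisfies $\|(zI-L)^{-1}\|\le Y^9\Gamma$ on $\mathbb O$.

*Proof.* We have $|1-z^{-1}|\le\min(|z-1|,2)$. For far $z$, (10) follows from Lemma B.2(a). For near $z$, its left side is at most $Y^{-660}\Gamma\le1$.

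By (7), (8) and (10),
$$\|(zI-L_X)^{-1}\|\le3Y^8\Gamma,\qquad\|(zI-L_X)^{-1}\bar B\|\le2Y^7 .$$
Since $L-L_X=\bar B(K-K_X)+\Delta\binom IK$,
$$\|(zI-L_X)^{-1}(L-L_X)\|\le2Y^{-1}+3Y^{639}\cdot Y^{-698}\cdot2Y^2\le\tfrac12 .$$
A Neumann series completes the proof. ∎

**Lemma C.3 (costs).** Put $J_0=\rho m(1+M^{-2})$. Every $\Theta\in\mathcal C$ has $J(\Theta)\ge J_0+J^\circ(\Theta)$. Every valid $X$ has
$$J(\Theta(X))\le J_0+Y^{277}\le\nu/Y,\qquad\|\Theta(X)-\Theta_0\|_F\le\epsilon/Y .$$

*Proof.* The vector $y_{t+1}$ is a function of the past plus independent noise of total variance $m(1+M^{-2})$. This proves the lower bound.

For valid $X$, apply $K_X$ to $\Theta(X)$. By (6), $y_{t+1}$ is then pure noise. By Lemmas B.2(b), C.2 and A.1, the remaining average cost is at most $n(1+Y^4)Y^{272}\le Y^{277}$. The distance bound follows from $\|X\|_F\le d$. ∎

### C.1 Proof of Theorem 1

**(a)** Lemma C.3 gives $\mathcal H\subseteq\mathcal S$. Let $X=X(\sigma,G)$ be valid with $G^r=0$, and put $G_0=\operatorname{diag}(G,0)=X\Pi^\top\Pi$.

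Suppose $\bar A(X)\bar x=z\bar x$ with $z\in\mathbb O$. By (3), $s=0$ and $q=\chi G_0q+\eta\theta XE\xi$. Solving for $q$ and substituting in the equation for $\xi$ gives
$$S_X\xi=\eta\,\theta\,C\sum_{i=1}^{r-1}(\chi G_0)^iXE\,\xi .$$
We have $|1-z^{-1}|\le2|z-1+\beta|$, $\|G\|\le n$ and $D=hr$. Hence
$$|\theta|\,\|\chi G_0\|^i\le an\,|1-z^{-1}|^h\big(an(2\beta)^h\big)^{i-1},\qquad an(2\beta)^h\le\tfrac12 .$$
So $\|S_X\xi\|\le\eta Y^7|1-z^{-1}|^h\|\xi\|$. By Lemma B.2(b) and (10), this yields $\|\xi\|\le2^h\eta Y^7\|\xi\|$, and thus $\xi=0$. Then $q$, $g$, $f$ and $p$ vanish as well. Therefore $\bar A(X)$ is stable.

**(b)** We prove the conclusion for $K(\tilde\Theta)$ whenever
$$\tilde\Theta\in\mathcal C,\qquad J(\tilde\Theta)\le J_0+Y^{278}.\tag{11}$$
By Lemma C.3, this covers every optimistic gain. Let $\tilde X$ be the block of $\tilde\Theta$, and let $\tilde K$ be its optimal gain in normalized coordinates.

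*Step 1: $\tilde K$ is close to $K_{\tilde X}$.* By Lemma C.3, $J^\circ(\tilde\Theta)\le Y^{278}$. Run $\tilde\Theta$ without noise under $K_{\tilde X}$, from a unit vector $\bar x_1$. Lemmas C.1, C.2 and A.1 give $\sum_t\|\bar x_t\|^2\le Y^{592}$. By (4) and (6),
$$\|y_{t+1}\|\le4Y^2\|\Delta\|\,\|\bar x_t\|,$$
so $\rho\|y_{t+1}\|^2\le\|\bar x_t\|^2$. The total cost, excluding the fixed term $\rho\|y_1\|^2$, is thus at most $(2+Y^4)Y^{592}\le Y^{598}$.

The optimal gain does at least as well from $\bar x_1$. Along its trajectory,
$$\|\tilde K\bar x_1\|\le Y^{299},\qquad\|y_2\|\le Y^{299}/\sqrt\rho=Y^{-11}.$$
By (4) and (6), $y_2$ differs from $(\tilde K-K_{\tilde X})\bar x_1$ by at most $4Y^{299}\|\Delta\|$. Hence $\|\tilde K-K_{\tilde X}\|\le Y^{-10}$.

*Step 2: all consistent plants have nearly the same canceling gain.* Let $\Theta_*\in\mathcal S$ have block $X_*$. By Lemma C.1, both $X_*$ and $\tilde X$ pass, and $\|S_{X_*}^{-1}\|\le Y^{631}$ on $\mathbb O$.

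By Lemma B.1(b) and Definition 5, the matrices $\Pi X_*$ and $\Pi\tilde X$ are within $Y^{-10}$ of the same matrix $(G(\sigma)\ \ 0)$. Thus $\|\tilde K-K_{X_*}\|\le3Y^{-10}$.

Lemma C.2 now gives the resolvent bound $\varkappa=Y^{640}$ for $\Theta_*$ under $\tilde K$. Apply Lemma A.1 with $H=\Lambda P_L^{-1/2}$. It shows that $K(\tilde\Theta)=\tilde K\Lambda^{-1}$ is $(M^2\varkappa,\,1/(2\varkappa^2))$-strongly stabilizing for $\Theta_*$. Since $Y\le n^{14}$, the theorem follows. ∎

### C.2 Proof of Corollary 2

A $(\kappa,\gamma)$-strongly stabilizing gain has $\sum_j\|(A_*+B_*K)^j\|\le\kappa/\gamma$. This gives the state bound.

For the regret, multiply the cost by $2M^4$ and rescale the input so that $Q\succ I$ and $R=I$. All parameters in the bound of Jedra and Proutiere remain polynomial in $n$, because $\|P(\Theta_*)\|\le\nu$ before rescaling. ∎

### C.3 Proof of Theorem 5

Given a formula of size $N$, take $r=3$ and a power of two $Y\in[N^{3k},2N^{3k})$. Add fresh variables to serve as digits. Then $N\le n=O(N^2)$, so $Y\ge n^k$ for large $N$. The prior is computable in polynomial time.

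If the formula is satisfiable, Lemma C.3 gives the first case. If it is not, Lemmas C.1 and B.1(b) show that $\mathcal S$ is empty. ∎

### C.4 Proof of Theorem 6(a)

The formula for the mean of an inverse Wishart matrix gives
$$\mathbb E\|\hat\Theta-\Theta_*\|_F^2=\frac{n(n+m)}{t_w-n-m-1}\le\frac{4n^2}{t_w}.$$
By Markov's inequality, the ball contains $\Theta_*$ with probability at least $0.99$.

Its radius is $20n\epsilon/\sqrt Y\le\epsilon/4$, and $\|\Theta_*-\Theta_0\|_F\le\epsilon/Y$. So on this event the ball lies in $\mathcal C$. Any optimistic plant for it has cost at most $J(\Theta_*)+1$. By Lemma C.3 it satisfies (11), and the proof of Theorem 1(b) applies. ∎

## Appendix D. Lower Bound Analysis

We allow the algorithm $Yt_w=M^4/Y^2$ warm-up transitions throughout. This proves Theorems 3 and 6(b) together.

Fix a prior from Section 3.1, an algorithm, and a matrix $G$. In the *real run* for $X=X(\sigma,G)$, both the warm-up data and the trajectory come from $\Theta(X)$. In the *simulated run*, the warm-up data come from $\Theta_0$, and the trajectory comes from $\Theta(\operatorname{diag}(G,0))$. Both runs stop at time $2r$. The simulated run does not use $\sigma$.

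**Lemma D.1 (the assignment is hidden).** If $X$ is valid, the observations in the two runs are within total variation distance $Y^{-1/2}$.

*Proof.* We bound the Kullback–Leibler divergence by the chain rule. The warm-up data contribute
$$\frac{Yt_w\|X\|_F^2}{2M^4}\le\frac{d^2}{2Y^2}.$$

The two transition laws differ only in the mean of $q_{t+1}$, where the noise has identity covariance. The difference has the same norm as the last $d-m$ coordinates of $p_t$. Up to noise of variance $M^{-4}$, these are coordinates of $g^D_{t-1}$.

Since $t\le2r\le D$ and $\bar x_1=0$, no signal from $\xi$ has reached $g^D_{t-1}$. That vector contains only averaged noise from the cascade. So, whatever the inputs, each of these coordinates of $p_t$ has second moment at most $t/M^2$. The trajectory therefore contributes at most $r^2d/M^2$.

The total is at most $1/Y$, and Pinsker's inequality completes the proof. ∎

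Split $\mathbb R^m$ into $r$ blocks of dimension $2r$. In the *chain law* on $G$, the blocks $G_1,\dots,G_{r-1}$ in positions $(j+1,j)$ have independent $\mathcal N(0,Y^{-2})$ entries. All other blocks vanish, so $G^r=0$.

**Lemma D.2 (an uninformed controller fails).** Let $G$ follow the chain law, independently of the prior. For any algorithm, the simulated run has $\|x_{2r}\|\ge Y^{r-2}$ with probability at least $1-r/Y$.

*Proof.* Write $\Pi p_t=(p_t^1,\dots,p_t^r)$, and put
$$\ell_j=\operatorname{dist}\big(p^j_{2j},\ \operatorname{span}\{p^j_t:t<2j\}\big).$$
We use the bound $\mathbb P(|\mathcal N(\mu,\varsigma^2)|<\varsigma/Y)\le1/Y$. Since $p_1=0$ and $p_2\sim\mathcal N(0,M^{-4}I)$, we have $\ell_1\ge M^{-2}/Y$ with probability at least $1-1/Y$.

Let $\mathcal G_t$ be generated by the prior, the warm-up data, the algorithm's coins, all process noise, and the products $G\Pi p_1,\dots,G\Pi p_{t-1}$. The states and inputs up to time $t$ are $\mathcal G_t$-measurable. So is every block of $\bar x_{t+1}$ other than $q_{t+1}$. By (3),
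$$p^{j+1}_{t+2}=aG_jp_t^j+(\text{a }\mathcal G_t\text{-measurable vector}).$$

Each vector multiplied by $G$ is determined by the earlier products and by variables independent of $G$. Apply Gaussian conditioning successively. Given $\mathcal G_t$, the restriction of $G_j$ to the orthogonal complement of $p_1^j,\dots,p_{t-1}^j$ still has its original law. Thus, given $\mathcal G_{2j}$, the vector $p^{j+1}_{2j+2}$ is Gaussian with covariance $(Y^2\ell_j)^2I$.

For $j<r$ we have $2j+1<2r$. So there is a $\mathcal G_{2j}$-measurable unit vector orthogonal to $p_1^{j+1},\dots,p_{2j+1}^{j+1}$. Projecting onto it shows that $\ell_{j+1}\ge Y\ell_j$ with conditional probability at least $1-1/Y$.

A union bound gives $\|x_{2r}\|\ge M^2\ell_r\ge Y^{r-2}$ with the stated probability. ∎

### D.1 Proof of Theorems 3 and 6(b)

Suppose the conclusion fails. Then on every prior in $\mathfrak F$ of sufficiently large dimension, and every plant in $\mathcal H$, the algorithm $\mathcal A$ respects the state bound with probability more than $1/10$. We clock $\mathcal A$ so that it runs in polynomial time on all inputs.

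Let $\phi$ be a 3-CNF formula of large size $N$, with $N_1$ variables and exactly one satisfying assignment $\mathsf a\in\mathbb F_2^{N_1}$. We show how to find $\mathsf a$. Bits are identified with signs.

**Step 1: the priors.** Take $r=k+3$ in case (a), and $r=\lceil N^{1/13}\rceil$ in case (b). Let $Y$ be the power of two in $[N^{13},2N^{13})$. The number of digits is
$$\ell=m^2b=44r^4\log_2Y\le N.$$

For $W\in\mathbb F_2^{\ell\times N_1}$ and $\mathsf c\in\mathbb F_2^\ell$, let $\psi_{W,\mathsf c}$ be a 3-CNF formula expressing
$$\text{“}\mathsf a'\text{ satisfies }\phi,\text{ and the digits equal }\mathsf c+W\mathsf a'\text{”}.$$
With auxiliary variables for partial sums, its size is $O(N^2)$. The resulting prior has $N\le n=O(N^4)$, so $n^3\le Y\le n^{14}$.

The formula is satisfiable, and all its satisfying assignments have the digits $\mathsf c+W\mathsf a$. Hence the prior belongs to $\mathfrak F$. In both cases the state bound of the theorem is at most $Y^{r-3}$, and $2r\le n$.

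**Step 2: a distinguisher.** On input $(W,\mathsf k)$, the procedure $\mathsf D$ acts as follows.

1. Draw $G$ from the chain law. Let $\operatorname{dig}(G)\in\mathbb F_2^\ell$ be the digits of an entrywise nearest matrix of the form $G(\sigma)$.
2. Put $\mathsf c=\operatorname{dig}(G)+\mathsf k$, and build the prior of $\psi_{W,\mathsf c}$.
3. Perform the simulated run of $\mathcal A$. Output $1$ if $\|x_{2r}\|\le2Y^{r-3}$, and $0$ otherwise.

Let $W$ be uniform. If $\mathsf k$ is uniform and independent, then $(W,\mathsf c)$ is independent of $G$. By Lemma D.2, $\mathsf D$ outputs $1$ with probability at most $r/Y$.

If $\mathsf k=W\mathsf a$, a satisfying assignment $\sigma$ of $\psi_{W,\mathsf c}$ has the digits $\operatorname{dig}(G)$. With probability at least $1-m^2/Y^2$, all entries of $G$ lie in $[-1,1]$. Then $X(\sigma,G)$ is valid and its plant belongs to $\mathcal H$. By the assumption on $\mathcal A$ and Lemma D.1, $\mathsf D$ outputs $1$ with probability at least $1/10-o(1)$.

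**Step 3: finite precision.** Replace each Gaussian variable by an approximation with $\mathrm{poly}(N)$ bits. The inputs have polynomially many bits and the horizon is $2r$. So, as long as the digits read so far agree, all observations are reproduced to any prescribed polynomial number of bits.

Given the past, each observed number is Gaussian with unit variance. Each random entry of $G$ has variance $Y^{-2}$. With enough precision, the probability that any of these lies close enough to a rounding boundary to change a digit is $o(1)$. The factor $2$ in the threshold absorbs the remaining error.

Thus $\mathsf D$ becomes a polynomial-time function of $(W,\mathsf k)$ and a string $\mathsf r$ of coins, with
$$\mathbb E\,\mathsf D(W,W\mathsf a,\mathsf r)-\mathbb E\,\mathsf D(W,\mathsf k,\mathsf r)\ge\frac1{20}.\tag{12}$$

**Step 4: recovering the assignment.** Expand the indicator of $\mathsf k=W\mathsf a$ in characters:
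$$\mathbb E\,\mathsf D(W,W\mathsf a,\mathsf r)=\sum_{\mathsf e\in\mathbb F_2^\ell}\mathbb E\Big[\mathsf D(W,\mathsf k,\mathsf r)(-1)^{\mathsf e^\top W\mathsf a+\mathsf e^\top\mathsf k}\Big]=\sum_{\mathsf e}\hat{\mathsf D}(\mathsf e\mathsf a^\top,\mathsf e,0).$$
The term $\mathsf e=0$ is the second expectation in (12). So some $\mathsf e\ne0$ has
$$\hat{\mathsf D}(\mathsf e\mathsf a^\top,\mathsf e,0)\ge2^{-\ell}/20 .$$
The Goldreich–Levin algorithm lists this coefficient with probability at least $1/2$, in time $\mathrm{poly}(N,2^\ell)=N^{O(r^4)}$. One row of $\mathsf e\mathsf a^\top$ equals $\mathsf a^\top$. We test every row of every listed matrix against $\phi$.

**Step 5: conclusion.** Combine this procedure with isolation and repeat it $O(N_0)$ times. Accept only when a satisfying assignment has been verified. This decides 3-SAT with one-sided error.

In case (a), $r$ is constant, so NP = RP. In case (b), $N=O(N_0^3)$, so the running time is $2^{O(N_0^{12/13}\log N_0)}$, contradicting rETH. ∎

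### D.2 Proof of Corollary 4

Stage costs are nonnegative, $Q\succeq M^{-4}I$, and $J_*\le\nu$. Hence, for $t\ge n$,
$$R_{\mathcal A}(t)\ge M^{-4}\max_{s\le n}\|x_s\|^2-t\nu .$$
Both $M$ and $\nu$ are bounded by fixed powers of $n$, so the claims follow from Theorem 3. The same argument applies with warm-up data. ∎
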